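# When Is a Lévy Noise Model a Stochastic Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed theories of stochastic gradient descent (SGD) model the gradient noise by independent symmetric stable ($S\alpha S$) variables with weight-dependent coefficients. Battash and Lindenbaum give each parameter its own index $\alpha_i$. Actual gradient noise is the gradient of a random function, and we ask whether these models have that property. We prove that every smooth nondegenerate model of this kind, with $1<\alpha_i<2$, is exactly SGD on a smooth random loss, and we determine how rough that loss must be. The best possible tail index of the per-sample smoothness constant is $\min_i\alpha_i/k_i$. Here $k_i$ is $1$, $2$ or $3$ according to whether the $i$-th nonconstant noise field is a gradient, is only locally a multiple of a gradient, or is neither. In particular, the smoothness constant has infinite mean as soon as the noise amplitude or index of one parameter depends on another parameter. If the model is only required to hold in the large-batch limit, a sharp obstruction remains, caused by unequal indices. With integrable curvature, the amplitude of parameter $i$ can depend on parameter $j$ exactly when $2/\alpha_i-1/\alpha_j<1$.

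## 1 Introduction

The noise of SGD is often credited with moving the training process out of poor minima, and much work has gone into modeling it. Let $f_1,f_2,\dots$ be independent copies of the loss $f=U+F$ of a sample or mini-batch, where $U$ is the objective. With learning rate $\eta$, the update is

$$w_{k}=w_{k-1}-\eta\nabla U(w_{k-1})-\eta\nabla F_k(w_{k-1}).\tag{1}$$

A Lévy noise model postulates that at every $w$

$$\nabla F(w)\overset{d}{=}\sum_{i=1}^N S_i\,\omega_i(w),\tag{2}$$

where the $S_i$ are independent $S\alpha_iS$ variables and the $\omega_i$ are deterministic vector fields. Then (1) is the Euler scheme for $dW_t=-\nabla U(W_t)\,dt+\sum_i\eta^{1-1/\alpha_i}\omega_i(W_{t-})\,dZ^i_t$, driven by independent stable processes $Z^i$.

Battash and Lindenbaum [1] report that the fitted index differs from one parameter to another. They study escape from a basin in the **diagonal model**

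$$\omega_i(w)=\sigma_i(w)\,e_i .\tag{3}$$

Their amplitude $\sigma_i$ is a row sum of the noise covariance matrix. Near a minimum they approximate it by a quadratic function of all the weights.

Equation (2) prescribes a law at each point separately. A gradient field has no curl, which ties its values at different points together. So it is not clear that *any* loss satisfies (2), or what such a loss must look like. Our contributions are the following.

- We construct, for every smooth nondegenerate model (2), a smooth random loss that satisfies it exactly.
- We find the optimal tail of its smoothness constant, with upper and lower bounds that match up to constants.
- We show that when an amplitude in (3) depends on another parameter, the training loss on $n$ samples becomes polynomially rougher as $n$ grows.
- We determine how the indices may vary with the weights when the smoothness constant is integrable. The evolution of the indices is left open in [1].
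- We solve the problem for (3) when the model holds only in the large-batch limit, including for nonsmooth losses.

## 2 Related Work

Stable models of gradient noise were proposed by Şimşekli, Sagun and Gürbüzbalaban [2]. Exit problems for noise with several indices go back to Imkeller, Pavlyukevich and Stauch [3], and Wang and Rhee [4] give a recent analysis of truncated heavy-tailed dynamics. These works, like [1], take the noise model as given.

Limit theorems go from a loss to a model. Blanchet, Mijatović and Yang [5] derive stable limits assuming uniformly Lipschitz sample gradients. Li, Lei, Wei and Wu [6] obtain tail asymptotics near a minimizer and allow random Lipschitz constants. Gess, Kassing and Konarovskyi [7] observe that the usual diffusion model captures only the one-point motion of SGD. To our knowledge, the inverse problem of recovering a loss from a Lévy model has not been studied.

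The closest question in probability is the representation of a Markov chain by random smooth maps, studied by Quas [8] and by Jost, Kell and Rodrigues [9]. Those maps need not be gradient steps. Lavenant [10] shows that, over a multidimensional domain, a family of laws cannot in general be represented by a random map of the same energy. Gradient Young measures [11] describe limiting distributions of gradients, without control of second derivatives.

Our proofs use several known ideas. The gradient covariance of a Gaussian field is a Riemannian metric [12], which links Gaussian fields to Nash's embedding theorem [14]; see also [15]. The spiral used for fields of order 2 is Nash's twist [13]. The lower bounds adapt the difference-quotient proof of Landau–Kolmogorov inequalities and the commutator loops of Hörmander's theory [16].

## 3 Framework

The domain $\mathcal G\subset\mathbb R^N$ is bounded, open and convex. The objective $U$ and the fields $\omega_i$ are smooth near $\overline{\mathcal G}$, and the $\omega_i(w)$ form a basis at every point. In the diagonal model this means $\sigma_i>0$, after a choice of signs. We assume $1<\alpha_i<2$, so that the stochastic gradient has a mean, and normalize $\mathbb Ee^{\mathrm itS_i}=e^{-|t|^{\alpha_i}}$. Constants $c,C>0$ may change from line to line.

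A **realization** is a random $C^1$ function $f=U+F$ on $\mathcal G$ such that (2) holds for every $w\in\mathcal G$. Its **smoothness constant** is

$$L(f)=\sup_{w\ne w'}\frac{|\nabla f(w)-\nabla f(w')|}{|w-w'|}\in[0,\infty].$$

Since $|L(f)-L(F)|\le L(U)<\infty$, we work with $L=L(F)$ in the proofs.

### 3.1 Order of a noise field

We identify $\omega_i$ with the 1-form $v\mapsto\langle\omega_i,v\rangle$. Its **order** $k_i$ is given by the first row of the table that holds on $\mathcal G$.

| Condition | Meaning | $k_i$ |
|---|---|---|
| $\omega_i$ is constant | additive noise | 0 |
| $d\omega_i\equiv0$ | a gradient | 1 |
| $\omega_i\wedge d\omega_i\equiv0$ | locally a multiple of a gradient | 2 |
| none of these | not integrable | 3 |

If $\omega_i\wedge d\omega_i$ vanishes on $\mathcal G$, we assume that it vanishes near $\overline{\mathcal G}$. This is automatic for diagonal and for analytic models.

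The order controls the curvature needed to stretch a metric along $\omega_i$.

**Lemma 3.1.** *Let $\omega=\omega_i$ have order $k$. There are a smooth field $g$ of nonnegative quadratic forms near $\overline{\mathcal G}$ and smooth maps $\Phi_\mu:\mathcal G\to\mathbb R^{m}$, depending smoothly on $\mu\ge1$, such that*

$$|D\Phi_\mu\,v|^2=\mu^2\omega(v)^2+g(v),\qquad \sup_{\mathcal G}|D^2\Phi_\mu|\le C\mu^{k}.$$

*Here $g$, $m$ and $C$ do not depend on $\mu$.*

The proof is in Appendix B.5.

### 3.2 Transport of a large gradient

Let $X_1,\dots,X_N$ be the dual frame, $\omega_j(X_l)=\delta_{jl}$. Then $dF=\sum_j(X_jF)\,\omega_j$. Fix $i$ and set

$$p=X_iF,\qquad Q=\sum_{j\ne i}|X_jF| .$$

In a realization, $p(w)$ has the law of $S_i$ and is independent of $Q(w)$. Hence

$$\mathbb E\big[Q(w);\,p(w)>t\big]\le Ct^{-\alpha_i}\qquad(w\in\mathcal G,\ t>0).\tag{4}$$

Fix $w_0\in\mathcal G$. A **horizontal path** $\gamma:[0,\ell]\to\mathcal G$ starts at $w_0$ and consists of finitely many integral curves of fields $\pm X_j$ with $j\neq i$. With $\phi_u$ the flow of $X_i$, put

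$$b(s)=\exp\int_0^s d\omega_i(\dot\gamma,X_i),\qquad \gamma^u(s)=\phi_{u\,b(s)}(\gamma(s)).$$

For $R,h>0$, let $Q_R=Q\,\mathbf 1\{p>R/8\}$ and

$$I=\int_0^\ell\big(Q_R(\gamma(s))+Q_R(\gamma^h(s))\big)\,ds .$$

The next lemma is deterministic. It says that $bp$ is almost conserved along $\gamma$, unless the function is rough or its other derivatives are large.

**Lemma 3.2.** *There are $\ell_0,C_0>0$, depending only on $\mathcal G$, the fields and $w_0$, with the following property. Let $\ell,h\le\ell_0$, let $L(F)<\infty$, and set*

$$\Delta=C_0\Big(h\big(|\nabla F(w_0)|+L(F)\big)+I/h\Big).$$

*If $p(w_0)>R$ and $\Delta\le R/8$, then for all $s\le\ell$*

$$p(\gamma(s))>R/4,\qquad |b(s)\,p(\gamma(s))-p(w_0)|\le\Delta .$$

In a realization, the other derivatives are rarely large when $p$ is.

**Proposition 3.3.** *For a realization and $R,M\ge1$, let*

$$\mathcal E=\{R<p(w_0)\le MR,\ \ Q(w_0)\le M,\ \ I\le M\ell\}.$$

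*Then $P(\{p(w_0)>R\}\setminus\mathcal E)\le C_1R^{-\alpha_i}/M$. The constant $C_1$ does not depend on $R$, $M$, $h\le\ell_0$, or the deterministic path $\gamma$ with $\ell\le\ell_0$.*

Both statements are proved in Appendix B.6.

## 4 Theorems

If all the fields are constant, a random linear function $F$ realizes the model. Otherwise define

$$\kappa=\min_{i:\,k_i\ge1}\frac{\alpha_i}{k_i}.$$

**Theorem 4.1.** *Suppose that some $\omega_i$ is not constant.*

*(a) There is a realization with $C^\infty$ sample losses and $P(L(f)>t)\le Ct^{-\kappa}$ for all $t>0$.*

*(b) Every realization satisfies $P(L(f)>t)\ge ct^{-\kappa}$ for all large $t$.*

In the diagonal model $\omega_i\wedge d\omega_i=0$ and $d\omega_i=d\sigma_i\wedge dw_i$. So the order is 2 exactly when $\sigma_i$ depends on another weight.

**Corollary 4.2.** *In the diagonal model, suppose that $\partial_j\sigma_i\not\equiv0$ for some $j\ne i$. Then every realization has $\mathbb E\,L(f)^{\alpha_i/2}=\infty$, and in particular $\mathbb E\,L(f)=\infty$.*

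Thus the coupled model of [1] is SGD for some learning problem, but for none with a bounded, or even integrable, smoothness constant. Averaging over a dataset increases the roughness.

**Corollary 4.3.** *Let $\kappa<1$, let $f$ be a realization with $L(f)<\infty$ almost surely, and let $\bar f_n$ be the average of $n$ independent copies. For every $\varepsilon>0$,*

$$\limsup_{n\to\infty}P\big(L(\bar f_n)<\varepsilon\, n^{1/\kappa-1}\big)\le C\varepsilon^{\kappa/2}.$$

*For the realization of Theorem 4.1(a), $L(\bar f_n)/n^{1/\kappa-1}$ is also bounded in probability.*

Next we let the indices depend on the weights, so that they can change during training.

**Theorem 4.4.** *Let the $\alpha_i$ be smooth functions near $\overline{\mathcal G}$ with values in $(1,2)$, and let $S_i$ in (2) have index $\alpha_i(w)$. A realization with $\mathbb E\,L(f)<\infty$ exists if and only if*

$$d\omega_i\equiv0\quad\text{and}\quad d\alpha_i\wedge\omega_i\equiv0\qquad\text{for every }i.$$

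*In the diagonal model, this says that $\sigma_i$ and $\alpha_i$ are functions of $w_i$ alone.*

Stable models are usually motivated by the generalized central limit theorem, so exact equality in (2) may be too much to ask. We therefore weaken the requirement for the diagonal model, again with constant indices.

Let $F$ be a random locally Lipschitz function that is almost surely differentiable at each fixed point. We call $f=U+F$ an **asymptotic realization** if:

- $\mathbb E\nabla F(w)=0$, and $P(|\partial_iF(w)|>t)\le Ct^{-\alpha_i}$ uniformly in $w$ and $t$;
- for each $w$, independent copies $F_1,F_2,\dots$ satisfy, as $B\to\infty$,

$$\Big(B^{-1/\alpha_i}\sum_{k\le B}\partial_iF_k(w)\Big)_{i\le N}\Longrightarrow\big(\sigma_i(w)S_i\big)_{i\le N}.$$

Every realization is an asymptotic realization. We put $L(f)=\infty$ if $f$ is not $C^1$.

To cover such losses, define the **total curvature** $V(f)=\sum_i|\partial_i^2f|(\mathcal G)$, the total mass of the distributional second derivatives. It is finite for ReLU networks with a smooth loss. By difference quotients and Fatou's lemma, $\mathbb E\,V(f)<\infty$ follows from the average smoothness condition $\mathbb E|\nabla f(w)-\nabla f(w')|\le C|w-w'|$. In particular, it follows from $\mathbb E\,L(f)<\infty$.

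**Theorem 4.5.** *In the diagonal model, suppose that $\mathcal A=\{(i,j):\partial_j\sigma_i\not\equiv0\}$ is nonempty, and define*

$$\frac1{\bar\kappa}=\max_{(i,j)\in\mathcal A}\ \max\Big\{\frac1{\alpha_i},\ \frac2{\alpha_i}-\frac1{\alpha_j}\Big\}.$$

*(a) For $r>0$, an asymptotic realization with $\mathbb E\,L(f)^r<\infty$ exists if and only if $r<\bar\kappa$.*

*(b) An asymptotic realization with $\mathbb E\,V(f)<\infty$ exists if and only if*

$$\frac2{\alpha_i}-\frac1{\alpha_j}<1\qquad\text{for all }(i,j)\in\mathcal A.\tag{5}$$

Condition (5) always holds when the indices are equal, so this obstruction is specific to the heterogeneous model of [1]. It constrains the heaviest-tailed parameters, which are the ones that drive the escape in [1]: their amplitudes cannot depend on much lighter-tailed parameters. The necessity proofs use only the tails of the individual partial derivatives. They use neither independence nor symmetry.

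## 5 Examples

**Two parameters.** Take $\sigma_1=1+w_2^2$ and $\sigma_2=1$. The theorems give the following values.

| $\alpha_1$ | $\alpha_2$ | $\kappa$ | Optimal order of $L(\bar f_n)$, exact model | $\bar\kappa$ | Condition (5) |
|---|---|---|---|---|---|
| 1.8 | 1.2 | 0.9 | $n^{1/9}$ | 1.8 | holds |
| 1.5 | 1.5 | 0.75 | $n^{1/3}$ | 1.5 | holds |
| 1.5 | 1.8 | 0.75 | $n^{1/3}$ | 9/7 | holds |
| 1.2 | 1.8 | 0.6 | $n^{2/3}$ | 0.9 | fails |

The first and last rows differ only in which parameter has the heavier tail.

**Rotating directions.** In $\mathbb R^3$, take $\omega_1=(\cos w_3,\sin w_3,0)$, $\omega_2=(-\sin w_3,\cos w_3,0)$ and $\omega_3=e_3$. The first two fields have order 3, so $\kappa=\min(\alpha_1,\alpha_2)/3$. With standard Gaussian $S_i$, the same model would be additive noise.

**Rotation-invariant stable noise.** Replace $(S_i)$ by a rotation-invariant $\alpha$-stable vector. This is $\sqrt A$ times a standard Gaussian vector, with $A$ as in Appendix A.1. Let $\Phi$ be a Nash embedding of $\sum_i\omega_i^2$, and let $G$ be standard Gaussian. Then $F=\sqrt A\,\langle G,\Phi\rangle$ realizes the model, and $P(L>t)\le Ct^{-\alpha}$ for any fields. The factors 2 and 3 in Theorem 4.1 are therefore caused by the independence of the components.

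## 6 Conclusions

Every smooth nondegenerate model (2) is a stochastic gradient. The unavoidable roughness of the loss is determined by the indices and by one integer for each noise field. With an integrable smoothness constant, the noise law of each parameter in the diagonal model can depend only on that parameter. In the large-batch limit, coupling becomes possible exactly under condition (5).

**Limitations and Future Research.** We do not treat indices $\alpha_i\le1$, which [1] allows, and our constants depend on the dimension. The losses we construct are not standard networks. Our results concern how the noise law varies with the weights, so they do not contradict marginal fits at a single checkpoint. We have not determined the analogue of Theorem 4.5 for non-diagonal fields, or which models can be realized by convex sample losses.

## A Additional details

### A.1 $S\alpha S$ background

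Let $S$ be standard $S\alpha S$ with $1<\alpha<2$. We use the following facts [17, 18].

**(S1)** $P(S>t)\sim c_\alpha t^{-\alpha}$ as $t\to\infty$, with $c_\alpha>0$. Also $P(|S|>t)\le Ct^{-\alpha}$ for all $t>0$, with an absolute constant $C$.

**(S2)** $S\overset d=\sqrt A\,G$, where $G$ is standard normal, $A>0$ is independent of $G$, and $\mathbb Ee^{-uA}=e^{-(2u)^{\alpha/2}}$. We have $P(A>t)\le Ct^{-\alpha/2}$, and $1/A$ has finite moments of all orders.

**(S3)** Let $\Theta$ be uniform on $(-\pi/2,\pi/2)$, and let $E$ be an independent standard exponential variable. The Chambers–Mallows–Stuck formula

$$S(a)=\frac{\sin a\Theta}{(\cos\Theta)^{1/a}}\Big(\frac{E}{\cos((a-1)\Theta)}\Big)^{(a-1)/a}$$

gives a standard symmetric stable variable of index $a$.

**(S4)** Let $Y_k$ be i.i.d. If $B^{-1/\alpha}\sum_{k\le B}Y_k\Rightarrow\sigma S$, then $t^\alpha P(Y_1>t)\to c_\alpha\sigma^\alpha$. If $\mathbb EY_1=0$ and $\mathbb E|Y_1|^\alpha<\infty$, then $B^{-1/\alpha}\sum_{k\le B}Y_k\to0$ almost surely.

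### A.2 Other quoted results

**Nash [14].** Every smooth Riemannian manifold has a smooth isometric embedding in some Euclidean space.

**Frobenius.** A nowhere vanishing smooth 1-form with $\omega\wedge d\omega=0$ is locally $a\,d\varphi$, with $a$ and $\varphi$ smooth.

**Kleitman [19].** Let $v_1,\dots,v_m$ have norm at least $t$ in a normed space. At most $\binom m{\lfloor m/2\rfloor}$ of the sums $\sum\pm v_k$ lie in any open ball of radius $t$.

**Slicing [20, §3.11].** For a locally integrable function $y$ on an open cube, the mass of $|\partial_iy|$ equals the integral, over lines parallel to $e_i$, of the essential variation of $y$ on the line.

Our sign convention is $d\omega(Y,Z)=Y(\omega(Z))-Z(\omega(Y))-\omega([Y,Z])$.

## B Proofs

### B.1 Proof of Theorem 4.1

**Part (a).** Let $g_i$ and $\Phi^i_\mu$ be given by Lemma 3.1 for $\omega_i$. Choose $\varepsilon\in(0,1]$ so that

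$$g_0=\sum_i\omega_i^2-\varepsilon^2\sum_ig_i$$

is positive definite near $\overline{\mathcal G}$. Let $\Phi^0$ be a Nash embedding of $g_0$ on that neighborhood.

Take independent variables $A_i$ as in (S2), with indices $\alpha_i$, and put

$$a=\tfrac12\min(1,A_1,\dots,A_N),\qquad \mu_i^2=\frac{A_i-a}{\varepsilon^2a}\ge1 .$$

With $G$ an independent standard Gaussian vector of the appropriate dimension, define

$$F(w)=\sqrt a\,\Big\langle G,\ \big(\Phi^0(w),\ \varepsilon\Phi^1_{\mu_1}(w),\dots,\varepsilon\Phi^N_{\mu_N}(w)\big)\Big\rangle .$$

Given the $A_i$, the vector $\nabla F(w)$ is centered Gaussian with covariance form

$$a\Big(g_0+\varepsilon^2\sum_i(\mu_i^2\omega_i^2+g_i)\Big)=\sum_iA_i\,\omega_i^2 .$$

By (S2), equation (2) holds at every $w$. Subtracting the value of $F$ at a fixed point also gives $\mathbb Ef=U$.

Lemma 3.1 gives $L\le C|G|\,(1+\sum_i\mu_i^{k_i})$. Moreover,

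$$\mu_i^2\le 2\varepsilon^{-2}(1+A_i)\Big(1+\sum_{j\ne i}A_j^{-1}\Big).$$

So $|G|\mu_i^{k_i}\le Y_i(1+A_i)^{k_i/2}$, where $Y_i$ is independent of $A_i$ and has all moments. For $k_i\geq1$, conditioning on $Y_i$ gives

$$P\big(|G|\mu_i^{k_i}>t\big)\le C\,\mathbb E\big[Y_i^{\alpha_i/k_i}\big]\,t^{-\alpha_i/k_i}.$$

The remaining terms have Gaussian tails. A union bound proves (a).

**Part (b).** Fix $i$ with $k=k_i\ge1$, and write $\omega=\omega_i$ and $\alpha=\alpha_i$. It suffices to find $\delta,c>0$ such that

$$P(L>\delta R^k)\ge cR^{-\alpha}\qquad\text{for all large }R.\tag{6}$$

*Order 1.* Since $\omega$ is not locally constant, there are nearby points $w_0,w_1$ with $\omega(w_0)\ne\omega(w_1)$ and

$$\omega(w_0)=\lambda\,\omega(w_1)+\sum_{j\ne i}\lambda_j\omega_j(w_1),\qquad\lambda>\tfrac12 .$$

Let $\nu=\sum_{j\ne i}|\lambda_j|$. If $\nu=0$, then $\lambda\neq1$, and we exchange the points if necessary so that $\lambda>1$.

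On the event $\mathcal B=\{p(w_0)>R,\ Q(w_0)\le\delta R,\ L\le\delta R\}$ we have $|\nabla F(w_1)-p(w_0)\omega(w_0)|\le C\delta R$. Therefore

$$p(w_1)>(\lambda-C\delta)R,\qquad Q(w_1)\ge(\nu-C\delta)R .$$

Take $\delta$ small. If $\nu>0$, independence at $w_1$ gives $P(\mathcal B)=o(R^{-\alpha})$. If $\nu=0$, then $P(\mathcal B)\le P(S_i>\rho R)$ for some $\rho>1$. On the other hand, $P(p(w_0)>R,\ Q(w_0)\le\delta R)\sim c_\alpha R^{-\alpha}$. Subtracting proves (6).

*Order 2.* For $j,l\ne i$ we have $d\omega(X_j,X_l)=(\omega\wedge d\omega)(X_i,X_j,X_l)=0$. Since $d\omega\not\equiv0$, there are $w_0$ and $j\ne i$ with $d\omega(X_j,X_i)(w_0)\ne0$. Let $\gamma$ be a short integral curve of $\pm X_j$, with the sign chosen so that $b(\ell)<1$, and let $w_1=\gamma(\ell)$.

Fix $\theta\in(0,1/8]$ with $\rho=(1-\theta)/b(\ell)>1$. By (S1), for large $R$ the event $\mathcal B=\{p(w_0)>R,\ p(w_1)\le\rho R\}$ satisfies

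$$P(\mathcal B)\ge P(S_i>R)-P(S_i>\rho R)\ge2cR^{-\alpha}.$$

Fix $M\ge\max(1,C_1/c)$. Proposition 3.3 gives $P(\mathcal B\cap\mathcal E)\ge cR^{-\alpha}$ for any $h\le\ell_0$. Now take

$$K=\frac{2C_0M\ell}{\theta},\qquad h=\frac KR,\qquad\delta=\frac{\theta}{4C_0K}.$$

Suppose that $\mathcal E$ holds and $L\le\delta R^2$. Then $|\nabla F(w_0)|\le CMR$, so for large $R$

$$\Delta\le CC_0KM+\theta R/4+\theta R/2\le\theta R .$$

Lemma 3.2 gives $b(\ell)p(w_1)>(1-\theta)R$, so $\mathcal B$ fails. Hence $L>\delta R^2$ on $\mathcal B\cap\mathcal E$, which proves (6).

*Order 3.* There are $w_0$ and $j,l\ne i$ with $\omega([X_j,X_l])=-d\omega(X_j,X_l)\ne0$ at $w_0$. Let $\gamma$ follow $X_j$, $X_l$, $-X_j$ and $-X_l$ in turn, each for time $t$. Then $\ell=4t$, and the endpoint is

$$w_1=w_0+t^2[X_j,X_l](w_0)+O(t^3).$$

For small $t$, the vector $v=w_1-w_0$ satisfies $|v|\le Ct^2$ and $|\langle\omega(w_0),v\rangle|\ge c_2t^2$, with $c_2>0$.

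By Proposition 3.3, fix $M$ so that $P(\mathcal E)\ge cR^{-\alpha}$ for large $R$, uniformly in small $t$ and $h$. Take

$$K=\frac{8M}{c_2},\qquad t=\frac KR,\qquad h=\frac{64C_0MK}{R^2}.$$

Suppose that $\mathcal E$ holds and $L\le\delta R^3$. Then

$$\Delta\le O(1/R)+64C_0^2MK\delta R+R/16\le R/8$$

for small $\delta$ and large $R$. By Lemma 3.2, $p>R/4$ along $\gamma$, so $Q=Q_R$ there. Integrating along $\gamma$ gives

$$|F(w_1)-F(w_0)|\le I\le 4MK/R .$$

Taylor's formula along the segment from $w_0$ to $w_1$ gives instead

$$|F(w_1)-F(w_0)|\ge c_2t^2R-CMt^2-CLt^4\ge\frac{8MK-C\delta K^4}{R}-O(R^{-2}).$$

These bounds are incompatible for small $\delta$ and large $R$. Hence $L>\delta R^3$ on $\mathcal E$, which proves (6). ∎

### B.2 Proof of Corollary 4.3

Put $t=2\varepsilon n^{1/\kappa}$. Since $\kappa<1$, for large $n$ the event in the statement implies $L(\sum_kF_k)<t$.

Let $F_k',F_k''$ be independent copies of $F$, and let $v_k=(F_k'-F_k'')/2$. With independent fair signs, the functions $(F_k'+F_k'')/2\pm v_k$ are independent copies of $F$. By Theorem 4.1(b), for large $n$

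$$\pi:=P(L(v_k)\ge t)\ge P(L\ge3t)\,P(L\le t)\ge ct^{-\kappa}.$$

The number $m$ of indices with $L(v_k)\ge t$ is binomial with parameters $n$ and $\pi$. Condition on everything except the signs at these indices. The functional $L$ is a norm on $C^{1,1}$ functions modulo affine ones, so Kleitman's theorem gives

$$P\Big(L\Big(\sum_kF_k\Big)<t\Big)\le C\,\mathbb E(m+1)^{-1/2}\le C\Big(\mathbb E\frac1{m+1}\Big)^{1/2}\le \frac{C}{\sqrt{n\pi}}\le C\varepsilon^{\kappa/2}.$$

For the realization of Theorem 4.1(a) and any $t>0$,

$$P\Big(\sum_kL(F_k)>t\Big)\le \frac nt\,\mathbb E\min(L,t)\le Cnt^{-\kappa}.$$

This gives the last assertion. ∎

### B.3 Proof of Theorem 4.4

**Sufficiency.** Let $S_i(\cdot)$ be independent copies of the random function in (S3). By hypothesis, the form $\sum_iS_i(\alpha_i(w))\,\omega_i(w)$ is closed. Since $\mathcal G$ is convex, it equals $dF$ for some $F$, and (2) holds.

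The indices range over a compact interval $[a_0,a_1]\subset(1,2)$. On this interval,

$$|S(a)|+|S'(a)|\le C(\cos\Theta)^{-1/a_0}(1+|\log\cos\Theta|)(1+E)(1+|\log E|).$$

The right side is integrable, so $\mathbb EL<\infty$.

**Necessity.** Fix $i$ and $w_0$, and put $\alpha=\alpha_i(w_0)$. Proposition 3.3 remains valid for $R\ge 2$, with exponent $\alpha$, provided that $\alpha_i\ge\alpha$ on $\gamma$ and $h\le1/\log R$. Indeed, the index on $\gamma^h$ is at least $\alpha-Ch$, and $R^{Ch}\le e^C$. Also $\mathbb EQ(w)$ is uniformly bounded, so $\mathbb EQ_R\le CR^{-\alpha}$ on both curves. The choices of $h$ in B.1 satisfy the restriction for large $R$.

Suppose that $X_j\alpha_i(w_0)\ne0$ for some $j\ne i$. Take a short horizontal path along which $\alpha_i$ strictly increases, with endpoint $w_1$. The event $\mathcal B=\{p(w_0)>R,\ p(w_1)\le R/4\}$ has probability $(c_\alpha-o(1))R^{-\alpha}$. Choose $M$, $h$ and $\delta$ as in the order 2 argument, with $\theta=1/8$. The first conclusion of Lemma 3.2 then forces $L>\delta R^2$ on $\mathcal B\cap\mathcal E$. Thus $P(L>t)\ge ct^{-\alpha/2}$ for large $t$, and $\mathbb EL=\infty$.

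Consequently, $\mathbb EL<\infty$ implies $X_j\alpha_i\equiv0$ for all $j\ne i$. This is the condition $d\alpha_i\wedge\omega_i\equiv0$, and it makes $\alpha_i$ constant on horizontal paths. If $d\omega_i\not\equiv0$, the order 2 or order 3 argument therefore applies unchanged. It gives (6) with $k\ge2$, which again contradicts $\mathbb EL<\infty$. ∎

### B.4 Proof of Theorem 4.5

**Construction.** Let $r<\bar\kappa$. We take $F=\sum_iF^i$ with independent summands. If $\sigma_i$ is constant, let $F^i=\sigma_iS_iw_i$. Otherwise, the definition of $\bar\kappa$ allows us to choose $\tau_i>0$ with

$$r(1+\tau_i)<\alpha_i,\qquad \tau_i>1-\alpha_i/\alpha_j\quad\text{whenever }(i,j)\in\mathcal A .$$

Let $\Theta_i$ be uniform on $[0,2\pi]$ and independent of $S_i$. Put $\lambda_i=(1+|S_i|)^{\tau_i}$ and $d_i=(\mathbb E|\cos\Theta_i|^{\alpha_i})^{-1/\alpha_i}$, and define

$$F^i(w)=d_i\,\sigma_i(w)\,\frac{S_i}{\lambda_i}\,\sin\psi_i,\qquad\psi_i=\lambda_iw_i+\Theta_i .$$

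Then $L(F^i)\le C(1+|S_i|)^{1+\tau_i}$, which has a finite $r$-th moment. Also

$$\partial_jF^i=\mathbf 1_{\{j=i\}}\,d_i\sigma_iS_i\cos\psi_i+d_i(\partial_j\sigma_i)\frac{S_i}{\lambda_i}\sin\psi_i .$$

For fixed $w$, the phase $\psi_i$ is uniform modulo $2\pi$ and independent of $S_i$. So both terms are centered.

For $j=i$, the first term is bounded by $C|S_i|$. Its characteristic function is

$$\mathbb E\exp\big(-|t\,d_i\sigma_i\cos\Theta_i|^{\alpha_i}\big)=1-|\sigma_it|^{\alpha_i}+o(|t|^{\alpha_i}).$$

Its normalized sums therefore converge to $\sigma_i(w)S_i$, independently over $i$.

The second term vanishes unless $(i,j)\in\mathcal A$. In that case it is bounded by $C(1+|S_i|)^{1-\tau_i}$, which has a finite $\alpha_j$-th moment. It therefore obeys the uniform tail bound, and it vanishes in the limit by (S4).

This proves sufficiency in (a). Condition (5) is equivalent to $\bar\kappa>1$, so taking $r=1$ proves sufficiency in (b).

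**Two estimates.** Consider any asymptotic realization, and let $(i,j)\in\mathcal A$. There are an open cube $\mathcal K$ and numbers $s\ne0$, $\theta>0$ such that, for $w\in\overline{\mathcal K}$, both $w$ and $w+se_j$ lie in $\mathcal G$ and

$$\sigma_i(w)\ge(1+2\theta)\,\sigma_i(w+se_j).$$

Put $u(w)=F(w)-F(w+se_j)$. Then

$$P(\partial_iu(w)>\theta t)\ge P\big(\partial_iF(w)>(1+\theta)t\big)-P\big(\partial_iF(w+se_j)>t\big).$$

By (S4), there is $c_3>0$ such that

$$\liminf_{R\to\infty}R^{\alpha_i}P(\partial_iu(w)>R)\ge c_3\qquad(w\in\overline{\mathcal K}).\tag{7}$$

Next, $|u(w)|$ is at most the integral of $|\partial_jF|$ over a segment of length $|s|$. Jensen's inequality and the uniform tail bound give $\mathbb E(|u(w)|-t/2)_+\le Ct^{1-\alpha_j}$. Hence

$$P(|u(w)|\ge t)\le Ct^{-\alpha_j}\qquad(w\in\overline{\mathcal K}).\tag{8}$$

**Necessity in (a).** Since $|\partial_iu|\le|s|L$, estimate (7) gives $P(L>t)\ge ct^{-\alpha_i}$ for large $t$.

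Suppose now that $\alpha_i<\alpha_j$. Let $w$ be the center of $\mathcal K$, and let $h=MR^{\alpha_i/\alpha_j-1}$, which tends to zero. If $\partial_iu(w)>R$ and $L\le R/(2h)$, then $u(w+he_i)-u(w)\ge Rh/2$. So $|u|\ge Rh/4$ at one of these two points. By (8), this has probability at most $CM^{-\alpha_j}R^{-\alpha_i}$. For a large fixed $M$, estimate (7) therefore gives

$$P\big(L>R^{2-\alpha_i/\alpha_j}/(2M)\big)\ge cR^{-\alpha_i}.$$

Taking the worst pair in $\mathcal A$ yields $P(L>t)\ge ct^{-\bar\kappa}$ for large $t$. Thus $\mathbb EL^r=\infty$ for $r\ge\bar\kappa$.

**Necessity in (b).** Suppose that $\mathbb EV(F)<\infty$ and $2/\alpha_i-1/\alpha_j\ge1$. The second assumption forces $\alpha_i<\alpha_j$.

We have $|\partial_i^2u|(\mathcal K)\le2V(F)$. By slicing and Fubini's theorem, there is a deterministic segment $J$ across $\mathcal K$, parallel to $e_i$, on which the essential variation $Z$ of $\partial_iu$ satisfies $\mathbb EZ<\infty$.

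For large $R$, divide $J$ into equal intervals whose length $h$ lies between $MR^{\alpha_i/\alpha_j-1}$ and twice that number. Suppose that an interval meets $\{\partial_iu>R\}$ in a set of positive length. Then one of two things happens.

- The variation of $\partial_iu$ on the interval exceeds $R/2$. There are at most $(2Z/R)\mathbf 1\{Z>R/2\}$ such intervals.
- We have $\partial_iu\ge R/2$ almost everywhere on the interval. Then $|u|\ge Rh/4$ at one of its endpoints.

By (8), it follows that

$$\int_JP(\partial_iu>R)\le\frac{2h}{R}\,\mathbb E[Z;\,Z>R/2]+C|J|\,M^{-\alpha_j}R^{-\alpha_i}.$$

Our assumption gives $h/R\le2MR^{\alpha_i/\alpha_j-2}\le2MR^{-\alpha_i}$. Since $Z$ is integrable, the first term is $o(R^{-\alpha_i})$. Fatou's lemma and (7) now give $c_3\le CM^{-\alpha_j}$, which is false for large $M$. ∎

### B.5 Proof of Lemma 3.1

**Orders 0 and 1.** Write $\omega=d\varphi$ on $\mathcal G$, and take $\Phi_\mu=\mu\varphi$ and $g=0$.

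**Order 2.** By Frobenius' theorem, cover $\overline{\mathcal G}$ by finitely many balls on which $\omega=a_\nu\,d\varphi_\nu$. Take smooth functions $\chi_\nu$, compactly supported in these balls, with $\sum_\nu\chi_\nu^2=1$ near $\overline{\mathcal G}$. The map

$$\Phi_\mu=\big(\chi_\nu a_\nu\cos\mu\varphi_\nu,\ \ \chi_\nu a_\nu\sin\mu\varphi_\nu\big)_\nu$$

induces the form $\mu^2\omega^2+g$, where $g=\sum_\nu\big(d(\chi_\nu a_\nu)\big)^2$. Its second derivatives are $O(\mu^2)$.

**Order 3.** On $\mathbb R^N\times\mathbb R^N\times\mathbb R$, consider the Heisenberg metric

$$|dx|^2+|dy|^2+(dz+y\cdot dx)^2 .$$

It is preserved by the group of maps

$$(x,y,z)\mapsto(x+a,\ y+a',\ z+a''-a'\cdot x),\qquad a,a'\in\mathbb Z^N,\ a''\in\mathbb Z .$$

This group acts freely and properly, and every orbit meets the unit cube. The quotient is therefore a compact Riemannian manifold. Nash's theorem gives a smooth isometric immersion $\Psi$ of $\mathbb R^{2N+1}$, with this metric, that is invariant under the group.

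Set

$$\Phi_\mu(w)=\mu^{-1}\Psi\big(\mu w,\ \mu\,\omega(w),\ 0\big).$$

Then

$$|D\Phi_\mu v|^2=|v|^2+|D\omega\,v|^2+\mu^2\omega(v)^2,$$

so we take $g(v)=|v|^2+|D\omega\,v|^2$.

To bound the second derivatives at a point $w_0$, choose a group element that moves $(\mu w_0,\mu\omega(w_0),0)$ into the unit cube. It has $|a'|\le C\mu$. By invariance, $\Phi_\mu=\mu^{-1}\Psi\circ T$, where

$$T(w)=\big(\mu w+a,\ \mu\omega(w)+a',\ a''-\mu\,a'\cdot w\big).$$

We have $|DT|\le C\mu^2$ and $|D^2T|\le C\mu$. The first two derivatives of $\Psi$ are bounded on the unit cube, so

$$|D^2\Phi_\mu(w_0)|\le C\mu^{-1}(\mu^4+\mu)\le C\mu^3 .\qquad∎$$

### B.6 Proofs of Lemma 3.2 and Proposition 3.3

**Lemma 3.2.** Write $\omega=\omega_i$ and $\Lambda=|\nabla F(w_0)|+L(F)$. Choose $\ell_0\le1$ so small that $1/2\le b\le2$ and all the curves $\gamma^u$, for $0\le u\le\ell_0$, stay in a fixed closed ball inside $\mathcal G$. On that ball $|\nabla F|\le C\Lambda$, and $p$ is $C\Lambda$-Lipschitz.

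Consider the difference quotient

$$\bar p(s)=\frac{F(\gamma^h(s))-F(\gamma(s))}{h}=\frac{b(s)}h\int_0^hp(\gamma^u(s))\,du .$$

The Lipschitz bound gives

$$|\bar p(s)-b(s)p(\gamma(s))|+|p(\gamma^h(s))-p(\gamma(s))|\le Ch\Lambda .\tag{9}$$

On a smooth piece of $\gamma$, let $e(s,u)=\omega(\partial_s\gamma^u(s))$. Horizontality gives $e(s,0)=0$. Since $\omega(\partial_u\gamma^u)=b(s)$,

$$d\omega(\partial_s\gamma^u,\partial_u\gamma^u)=b'(s)-\partial_ue(s,u).$$

At $u=0$ the left side equals $b\,d\omega(\dot\gamma,X_i)=b'$. Hence $\partial_ue(s,0)=0$, and $|e(s,h)|\le Ch^2$.

Differentiating $\bar p$ and using $dF=\sum_j(X_jF)\omega_j$, we obtain

$$|\bar p'(s)|\le\frac Ch\big(Q(\gamma(s))+Q(\gamma^h(s))\big)+Ch\Lambda .\tag{10}$$

Take $C_0$ large compared with the constants in (9) and (10). Let $s^*$ be the first time at which $p(\gamma(s))\le R/4$, or $s^*=\ell$ if there is none. For $s<s^*$, estimate (9) gives $p(\gamma^h(s))>R/4-\Delta\ge R/8$. So $Q=Q_R$ on both curves before time $s^*$.

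Integrating (10) and applying (9) at both ends gives

$$|b(s)p(\gamma(s))-p(w_0)|\le\Delta\qquad(s\le s^*).$$

In particular, $p(\gamma(s^*))\ge(R-R/8)/2>R/4$. Thus $p$ never falls to $R/4$ along $\gamma$, and the estimate holds on all of $[0,\ell]$. ∎

**Proposition 3.3.** By (S1), $P(p(w_0)>MR)\le CR^{-\alpha_i}/M$. By (4) and Markov's inequality, $P(p(w_0)>R,\ Q(w_0)>M)\le CR^{-\alpha_i}/M$. The curves $\gamma$ and $\gamma^h$ are deterministic, so (4) and Fubini's theorem give $\mathbb EI\le C\ell R^{-\alpha_i}$. Hence $P(I>M\ell)\le CR^{-\alpha_i}/M$. Adding the three bounds completes the proof. ∎
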